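# Value Stability under Approximate Symmetry from One Bellman Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetries of a continuous control task are seldom exact, so one needs to know how far an approximate symmetry can move the optimal value. Zhang, Yu and Lan answered this for controlled diffusions: the change is at most the generator and reward mismatch divided by the discount rate. Their proof uses the dynamic programming principle, the viscosity characterization of the optimal value, and a penalized maximum principle. We give a short proof directly from the definition of the optimal value, using Itô's formula and the strong Markov property. Because the transformations form a group, a one-sided estimate suffices. That estimate needs only one of the two Hamilton–Jacobi–Bellman inequalities, the one that follows from the fact that no policy beats the optimum. The constant is unchanged, and the comparison principle assumed in the original theorem is not needed.

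## 1 Introduction

A reinforcement learning agent can share experience between states that have nearly the same optimal value, and approximate symmetries are a natural source of such states. In discrete time, the resulting error is bounded in the theory of approximate homomorphisms [1], by Park et al. for group actions [2, Theorem 1], and in a compositional setting in [3]. Such bounds follow from the fact that the optimal value is the fixed point of a contracting Bellman operator.

In continuous time, the mismatch is measured on the generator, which is an unbounded operator. The main theorem of Zhang, Yu and Lan [4, Theorem 4.2] treats this setting. It states that a group action with generator mismatch $\varepsilon_{\mathcal L}$ and reward mismatch $\varepsilon_r$ satisfies

$$
\|V^\star\circ g_\vartheta-V^\star\|_\infty\le\frac1\beta\Big(\varepsilon_r+\varepsilon_{\mathcal L}\|V^\star\|_{C^2}\Big).
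$$

Their proof, the only one we know, has three layers. It invokes the dynamic programming principle (DPP). It deduces that $V^\star$ is both a viscosity subsolution and a viscosity supersolution of the Hamilton–Jacobi–Bellman (HJB) equation [4, Theorem 2.1]. It then compares $V^\star$ with $V^\star\circ g_\vartheta$ by a penalized maximum principle. One can shorten the last layer by shifting $V^\star\circ g_\vartheta$ by constants and applying the assumed comparison principle, but the first two layers remain. The stochastic Perron method [5] reaches the HJB equation without the DPP, but it constructs both a subsolution and a supersolution and still needs comparison.

Our proof never shows that $V^\star$ solves the HJB equation. One half of the DPP is immediate from $V^\pi\le V^\star$. The other half requires selecting and concatenating nearly optimal controls, and the group structure makes that half unnecessary. We (1) use $V^\pi\le V^\star$ to find, at every state, an action whose HJB residual is nonnegative; (2) transport these actions and mix them into a policy that earns almost $V^\star\circ g_\vartheta$; and (3) replace $\vartheta$ by $\vartheta^{-1}$.

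The tools are classical, and our contribution is the observation that so few of them suffice. Step (1) is a smooth form of the usual subsolution argument [6, Chapter 4], with the local perturbation familiar from Perron's method [5, 7]. Step (2) is the verification argument [8]. It appears in reinforcement learning as the performance-difference formula [9, 10], and it is applied to greedy controls in, for example, [11, Proposition 2.5]. We also recover the exact invariance theorem of [4] by transporting trajectories, as in [12, Proposition 4].

## 2 Preliminaries

**Controlled Diffusions and Generators.** Fix a state space $\mathcal S\subseteq\mathbb R^d$, an action space $\mathcal A$, a reward $r(s,a)$ and a discount rate $\beta>0$. The dynamics and their generator are

$$
ds_t=b(s_t,a_t)\,dt+\Sigma(s_t,a_t)\,dW_t,\qquad
\mathcal L^af=b(\cdot,a)\cdot\nabla f+\tfrac12\operatorname{tr}\big(Q(\cdot,a)\nabla^2f\big),
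$$

where $Q=\Sigma\Sigma^\top$.

**Assumption 2.1 (Standing conditions).**
(i) $\mathcal A$ is a compact metric space. The functions $r,b,\Sigma$ are bounded, continuous, and Lipschitz in $s$ uniformly in $a$.
(ii) $Q\succeq\lambda I$ for some $\lambda>0$.
(iii) Either $\mathcal S=\mathbb R^d$, or $\mathcal S$ is a bounded open set with an appropriate boundary condition.

This is the well-posedness assumption of [4] without its fourth item, the comparison principle. We write the argument for $\mathcal S=\mathbb R^d$. The boundary conditions are left unspecified in [4]. Appendix A makes them precise, and Appendix C.4 gives the small change they require.

**Policies and Values.** Randomized actions are interpreted by averaging, as usual [13]. For a Borel kernel $\pi(da\mid s)$ and a function $u(s,a)$, put $u^\pi(s)=\int u(s,a)\,\pi(da\mid s)$, and define $\mathcal L^\pi f$ in the same way. A *policy* is such a kernel together with a solution of its dynamics. By a solution we mean a continuous strong Markov process, started from each state, such that

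$$
f(s_t)-\int_0^t\mathcal L^\pi f(s_u)\,du\quad\text{is a local martingale for every }f\in C^2(\mathcal S).\tag{1}
$$

If a kernel has several solutions, each counts as a policy. The values

$$
V^\pi(s)=\mathbb E_s^\pi\int_0^\infty e^{-\beta t}r^\pi(s_t)\,dt,\qquad V^\star(s)=\sup_\pi V^\pi(s)
$$

are bounded in absolute value by $\|r\|_\infty/\beta$.

We need existence of solutions only for *smooth mixtures*. These play an action $a_n$ with probability $\chi_n(s)$, where $(\chi_n)$ is a smooth, locally finite partition of unity. By Assumption 2.1, their coefficients $b^\pi$ and $(Q^\pi)^{1/2}$ are bounded and locally Lipschitz. A stochastic differential equation with such coefficients has a unique global solution, which is strong Markov [14, Chapter 5]. Every smooth mixture is therefore a policy.

**Group Actions.** A group $G$ acts on $\mathcal S$ by smooth diffeomorphisms $g_\vartheta$ and on $\mathcal A$ by homeomorphisms $h_\vartheta$, for $\vartheta\in G$. This includes the Lie-group actions of [4].

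**The HJB Residual.** For $f\in C^2(\mathcal S)$, define the continuous function

$$
q_f(s,a)=r(s,a)+\mathcal L^af(s)-\beta f(s).
$$

In this notation the HJB equation for $f$ reads $\max_a q_f(\cdot,a)=0$.

## 3 Exact Structure and Invariance of the Optimal Value

An exact symmetry carries each policy to another policy with the same return. This case therefore needs no regularity of $V^\star$.

**Definition 3.1 (Exact value-preserving structure [4]).** The action is *exactly value-preserving* if, for all $\vartheta$, $s$, $a$ and $f\in C^2(\mathcal S)$,

$$
\mathcal L^a(f\circ g_\vartheta)=(\mathcal L^{h_\vartheta(a)}f)\circ g_\vartheta,\qquad r(g_\vartheta(s),h_\vartheta(a))=r(s,a).
$$

**Theorem 3.2 (Exact structure leaves the optimal value unchanged; [4, Theorem 3.6]).** *Under Assumption 2.1, an exactly value-preserving action satisfies $V^\star\circ g_\vartheta=V^\star$ for every $\vartheta\in G$. If $I$ is a complete invariant on $U\subseteq\mathcal S$, so that points of $U$ with the same image lie on one orbit, then $V^\star$ factors through $I$ on $U$.*

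The proof establishes one inequality and obtains the other from $\vartheta^{-1}$. The approximate case follows the same plan. All proofs are in Appendix C.

## 4 Approximate Structure and Stability from One Inequality

### 4.1 Operator Mismatch as a Bound on Residuals

**Definition 4.1 (Approximate value-preserving structure [4]).** Let $\mathcal F\subseteq C^2(\mathcal S)$, and write $\|f\|_{C^2}=\|f\|_\infty+\|\nabla f\|_\infty+\|\nabla^2f\|_\infty$. The action is *$(\varepsilon_{\mathcal L},\varepsilon_r)$-approximately value-preserving* if, for all $\vartheta$, $s$, $a$ and $f\in\mathcal F$,

$$
\big\|\mathcal L^a(f\circ g_\vartheta)-(\mathcal L^{h_\vartheta(a)}f)\circ g_\vartheta\big\|_\infty\le\varepsilon_{\mathcal L}\|f\|_{C^2},\qquad
\big|r(g_\vartheta(s),h_\vartheta(a))-r(s,a)\big|\le\varepsilon_r .
$$

Adding the two bounds gives, for $f\in\mathcal F$,

$$
q_{f\circ g_\vartheta}(s,a)\ \ge\ q_f\big(g_\vartheta(s),h_\vartheta(a)\big)-\varepsilon_r-\varepsilon_{\mathcal L}\|f\|_{C^2},\tag{2}
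$$

because both residuals contain the same term $-\beta f(g_\vartheta(s))$.

### 4.2 From Residuals to Value Stability

Two facts connect residuals with the optimal value. Neither involves the group.

**Lemma 4.2 (One Bellman inequality).** *If $V^\star\in C^2(\mathcal S)$, then $\max_aq_{V^\star}(s,a)\ge0$ for every $s$.*

**Lemma 4.3 (A residual bound yields a good policy).** *Let $f\in C^2(\mathcal S)$ be bounded and let $\varepsilon\ge0$. If $\max_aq_f(s,a)\ge-\varepsilon$ for every $s$, then $V^\star\ge f-\varepsilon/\beta$.*

Inequality (2) turns the conclusion of the first lemma into the hypothesis of the second, with $f=V^\star\circ g_\vartheta$.

**Theorem 4.4 (Bounded mismatch gives value stability; [4, Theorem 4.2]).** *Under Assumption 2.1, let the action be $(\varepsilon_{\mathcal L},\varepsilon_r)$-approximately value-preserving, and suppose that $V^\star\in C^2(\mathcal S)\cap\mathcal F$. Every $\vartheta\in G$ then satisfies*

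$$
\|V^\star\circ g_\vartheta-V^\star\|_\infty\le\frac1\beta\Big(\varepsilon_r+\varepsilon_{\mathcal L}\|V^\star\|_{C^2}\Big).
$$

The proof also explains the constant. An agent at $s$ can imitate good behavior at $g_\vartheta(s)$ and lose at most $\varepsilon_r+\varepsilon_{\mathcal L}\|V^\star\|_{C^2}$ per unit time. The total discounted time is $1/\beta$.

## 5 Conclusion

The stability bound of Zhang, Yu and Lan follows from one Bellman inequality, one policy, and inversion in the group. The argument uses no viscosity solutions, comparison principle, measurable selection or concatenation of controls. Appendix B records its scope.

## Appendix A. Modeling Conventions

**Boundary conditions.** A bounded $\mathcal S$ needs a boundary mechanism, because no policy can keep the process inside it. Indeed, for a unit vector $e$ and large $\mu$, ellipticity shows that $u(s)=\exp(\mu\,e\cdot s)$ satisfies $\mathcal L^au\ge u\ge\inf_{\mathcal S}u>0$. Since $u$ is bounded on $\mathcal S$, (1) shows that the exit time $\zeta$ has finite mean. We consider the two standard mechanisms.

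- *Absorption.* The process stops at $\zeta$ and collects $e^{-\beta\zeta}\psi(s_\zeta)$, where $\psi\in C(\partial\mathcal S)$. A function satisfies the boundary condition if it extends continuously with boundary values $\psi$.
- *Reflection.* The boundary is smooth, and the process is reflected along a smooth, strictly inward field $\gamma$. A function $f$ satisfies the boundary condition if $f\in C^2(\overline{\mathcal S})$ and $\gamma\cdot\nabla f=0$ on $\partial\mathcal S$.

We call the condition *appropriate* if the group respects it. For Theorem 4.4, this means that every $V^\star\circ g_\vartheta$ satisfies it. For Theorem 3.2, it means that each $g_\vartheta$ preserves the exit payoff or the direction of reflection.

Both theorems are false without some such requirement. Take Brownian motion in the unit disc, with a single action, $r=0$, $\beta=\frac12$ and $\psi(s)=\exp(e\cdot s)$. Rotations have zero mismatch. However, $\exp(e\cdot s_t-t/2)$ is a bounded martingale up to $\zeta$, so $V^\star(s)=\exp(e\cdot s)$, which is not rotation invariant.

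**Other classes of controls.** As in [4], we defined $V^\star$ using Markov policies. Theorem 4.4 loses nothing by this choice. Suppose that another convention, such as allowing all adapted controls, gives a bounded $C^2$ value $\widehat V$ that solves the HJB equation, as the proof in [4] requires. Lemma C.1(a) with $D=\mathbb R^d$ gives $V^\star\le\widehat V$, and Lemma 4.3 gives $V^\star\ge\widehat V$. The two values thus coincide. This remark is not used below.

## Appendix B. Limitations

Like the original theorem, Theorem 4.4 assumes $V^\star\in C^2$. Our proof uses the mismatch bound at both $\vartheta$ and $\vartheta^{-1}$, as Definition 4.1 permits. If the bound were known for only one transformation, the proof would give only the upper bound on $V^\star\circ g_\vartheta-V^\star$. We do not revisit the determining equations or the learning guarantees of [4].

## Appendix C. Proofs

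### C.1 Proof of Theorem 3.2

Write $g=g_\vartheta$ and $h=h_\vartheta$. Given a policy $\pi$ with process $(s_t)$, let $\pi'(\cdot\mid g(s))$ be the image of $\pi(\cdot\mid s)$ under $h$. Averaging the identities of Definition 3.1 gives

$$
(\mathcal L^{\pi'}f)\circ g=\mathcal L^\pi(f\circ g),\qquad r^{\pi'}\circ g=r^\pi .
$$

By the first identity, the continuous strong Markov process $g(s_t)$ satisfies (1) for $\pi'$. By the second, the resulting policy has $V^{\pi'}\circ g=V^\pi$. Hence $V^\star\circ g\ge V^\star$. Applying this to $\vartheta^{-1}$ at the point $g(s)$ gives equality.

Thus $V^\star$ is constant on orbits. It is therefore constant on the fibers of $I$, and so factors through $I$. ∎

### C.2 Proof of Lemmas 4.2 and 4.3

For a stopping time $\tau$, write

$$
T_\tau^\pi f(s)=\mathbb E_s^\pi\Big[\int_0^\tau e^{-\beta t}r^\pi(s_t)\,dt+e^{-\beta\tau}f(s_\tau)\Big],
$$

where the last term is $0$ on $\{\tau=\infty\}$. In particular, $T^\pi_\infty f=V^\pi$.

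**Lemma C.1 (Itô's formula as an inequality).** *Let $\tau$ be the exit time from an open set $D\ni s$, and let $f\in C^2$ be bounded on $\overline D$.*

*(a) If $q_f^\pi\le0$ on $D$, then $T^\pi_\tau f(s)\le f(s)$.*

*(b) If $q_f^\pi\ge-c$ on $D$ for some $c\ge0$, then $T^\pi_\tau f(s)\ge f(s)-c/\beta$.*

*Proof.* Put $\tau_n=\tau\wedge n\wedge\inf\{t:|s_t|\ge n\}$. By (1) and the product rule,

$$
e^{-\beta t}f(s_t)-\int_0^te^{-\beta u}(\mathcal L^\pi f-\beta f)(s_u)\,du
$$

is a local martingale. It is bounded up to time $\tau_n$, so

$$
T^\pi_{\tau_n}f(s)-f(s)=\mathbb E^\pi_s\int_0^{\tau_n}e^{-\beta t}q_f^\pi(s_t)\,dt .
$$

The right side is at most $0$ in case (a) and at least $-c/\beta$ in case (b). Finally, $T^\pi_{\tau_n}f(s)\to T^\pi_\tau f(s)$ by bounded convergence. ∎

*Proof of Lemma 4.2.* Suppose that $\max_aq_{V^\star}(x,a)<0$ at some state $x$. By continuity and compactness, $q_{V^\star}$ has a negative maximum on $\overline D\times\mathcal A$ for some ball $D=B(x,\rho)$. Hence, for a small $\eta>0$, the function

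$$
f(s)=V^\star(s)-\eta\big(\rho^2-|s-x|^2\big)
$$

still has $q_f\le0$ on $\overline D\times\mathcal A$.

Let $\tau$ be the exit time from $D$, and let $\pi$ be any policy. On $\partial D$ we have $V^\pi\le V^\star=f$. The strong Markov property, this inequality and Lemma C.1(a) give, in turn,

$$
V^\pi(x)=T^\pi_\tau V^\pi(x)\le T^\pi_\tau f(x)\le f(x)=V^\star(x)-\eta\rho^2 .
$$

Since $\eta$ and $\rho$ do not depend on $\pi$, this contradicts $V^\star(x)=\sup_\pi V^\pi(x)$. ∎

*Proof of Lemma 4.3.* Fix $c>\varepsilon$. The open sets $U_a=\{s:q_f(s,a)>-c\}$, for $a\in\mathcal A$, cover $\mathcal S$. Choose a smooth, locally finite partition of unity $(\chi_n)$ and actions $a_n$ with $\operatorname{supp}\chi_n\subseteq U_{a_n}$. The corresponding smooth mixture $\pi$ satisfies

$$
q_f^\pi=\sum_n\chi_n\,q_f(\cdot,a_n)\ge-c .
$$

Lemma C.1(b), with $D=\mathbb R^d$ and $\tau=\infty$, gives $V^\star\ge V^\pi\ge f-c/\beta$. Let $c\downarrow\varepsilon$. ∎

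### C.3 Proof of Theorem 4.4

Put $\varepsilon=\varepsilon_r+\varepsilon_{\mathcal L}\|V^\star\|_{C^2}$, which we may assume is finite. Since $h_\vartheta$ is onto, (2) and Lemma 4.2 give

$$
\max_aq_{V^\star\circ g_\vartheta}(s,a)\ \ge\ \max_aq_{V^\star}\big(g_\vartheta(s),a\big)-\varepsilon\ \ge\ -\varepsilon .
$$

The function $V^\star\circ g_\vartheta$ is bounded and $C^2$, so Lemma 4.3 yields

$$
V^\star(g_\vartheta(s))-V^\star(s)\le\varepsilon/\beta\qquad\text{for all }\vartheta\in G,\ s\in\mathcal S .
$$

Applying this to $\vartheta^{-1}$ at the point $g_\vartheta(s)$ gives $V^\star(s)-V^\star(g_\vartheta(s))\le\varepsilon/\beta$. ∎

### C.4 Bounded State Spaces

The proof of Theorem 3.2 is unchanged, since $g(s_t)$ obeys the same boundary mechanism as $s_t$. The proof of Lemma 4.2 takes place in a ball whose closure lies in $\mathcal S$, so it is unchanged too. Lemma 4.3 holds for functions $f$ that satisfy the boundary condition, as follows.

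*Absorption.* Run the smooth mixture until $\zeta$, and apply Lemma C.1(b) on relatively compact open sets $D_k\uparrow\mathcal S$. Their exit times $\sigma_k$ increase to $\zeta$. Since $f=\psi$ on $\partial\mathcal S$, bounded convergence gives $T^\pi_{\sigma_k}f\to V^\pi$. Hence $V^\pi\ge f-c/\beta$.

*Reflection.* The hypothesis on $q_f$ extends to $\overline{\mathcal S}$ by continuity, so we may take a finite partition of unity on $\overline{\mathcal S}$. The mixture then has Lipschitz coefficients, and the reflected equation has a unique solution, which is strong Markov [15]. The boundary term in Itô's formula is an integral of $\gamma\cdot\nabla f=0$. Lemma C.1(b) therefore holds with $\tau=\infty$, and again $V^\pi\ge f-c/\beta$.

By Assumption 2.1(iii), $V^\star\circ g_\vartheta$ satisfies the boundary condition, so the proof in C.3 applies as written. ∎
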